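# Uniqueness in elliptic boundary control with a supremum-norm functional: a theorem in the plane and counterexamples in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uniform approximation of a function $y_d\in C(\overline\Omega)$ by bounded solutions of $-\Delta y+\gamma y=0$, $\gamma\ge0$, in a bounded $C^{1,1}$ domain $\Omega\subset\mathbb R^n$. This is the relaxed form of a Neumann boundary control problem without constraints or control cost. For $\gamma=0$ it is the problem of best harmonic approximation. For $n=2$ we prove that the solution is unique for every $y_d$. For $n\ge3$ we construct a continuous $y_d$ with a whole segment of solutions, provided that the boundary has a smooth conformally flat piece. This covers all smooth domains in $\mathbb R^3$ and all balls. The main tool is a Harnack inequality which requires a sign only on a discrete subset of the zero set of one specially constructed solution.

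**Keywords:** Optimal control, supremum norm, best harmonic approximation, uniqueness, nodal sets

**AMS subject classification:** 49K20, 41A52, 31B05, 35B60

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$, let $y_d\in C(\overline\Omega)$, and let $\gamma\ge0$. We are interested in the functional

$$J(y)=\sup_\Omega|y-y_d|,$$

where the state $y$ and the control $u\in L^q(\Gamma)$, $q\ge n$, are related by

$$-\Delta y+\gamma y=0\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma.\tag{1}$$

The control problem reads

$$(\mathcal P)\qquad\text{Minimize }J(y)\text{ over all pairs }(y,u)\text{ satisfying (1).}$$

Along a minimizing sequence the states are bounded, but the controls need not be. We therefore introduce the space $\mathcal H$ of all bounded solutions of $-\Delta y+\gamma y=0$ in $\Omega$ and the relaxed problem

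$$(\mathcal P_r)\qquad\text{Minimize }J(y)\text{ over }y\in\mathcal H.$$

Its optimal value is denoted by $\overline\delta$. The question of this paper is whether $y_d$ determines the optimal state.

Grund and Rösch [5, Section 4] treated $(\mathcal P)$ for $\gamma=1$. They proved existence and identified an optimal state when $y_d\in W^{2,n}(\Omega)$ and $-\Delta y_d+y_d$ has one sign. Optimality conditions and algorithms for related problems were developed by Prüfert and Schiela [11] and by Clason, Ito and Kunisch [4].

For $\gamma=0$, problem $(\mathcal P_r)$ was studied by Hayman, Kershaw and Lyons [6] and by Khavinson and Shapiro [8]. In [6], uniqueness is proved for Jordan domains under the assumption that a best approximant is continuous on $\overline\Omega$. It is also shown there that this assumption can fail, and that uniqueness can fail if $y_d$ is only bounded and continuous in the open set $\Omega$. To our knowledge, uniqueness for general $y_d\in C(\overline\Omega)$ has remained undecided, even for the Laplace equation in a disk or a ball.

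The answer depends on the dimension. We use the following assumption.

**(C)** $\Gamma$ contains a nonempty relatively open piece of class $C^\infty$ which has a smooth conformal parametrization by an open subset of $\mathbb R^{n-1}$.

For $n=3$, isothermal coordinates show that every $C^\infty$ piece qualifies. In any dimension, (C) holds for balls and for domains with a flat boundary piece. Our results, valid for every $\gamma\ge0$, are the following.

- If $n=2$, then $(\mathcal P_r)$ has exactly one solution for every $y_d\in C(\overline\Omega)$ (Theorem 6).
- If $n\ge3$ and (C) holds, then there is a $y_d\in C(\overline\Omega)$ for which $(\mathcal P_r)$ has infinitely many solutions (Theorem 8).

Section 3 relates $(\mathcal P)$ to $(\mathcal P_r)$ and gives an optimality system. In Section 4 we combine this system with Privalov's theorem. Bourgain and Wolff [3] showed that the analogue of Privalov's theorem fails for $n\ge3$. That failure does not by itself give two solutions: the multiplier must also obey sign conditions, and it must be carried by the zero set of the difference $w$ of the two solutions.

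We therefore start with $w$. Section 5 provides a harmonic function whose zero set is so arranged that a solution which is nonnegative on it grows either moderately or extremely fast. In Section 6 this function is reproduced by a bounded solution $w$ along a thin network which accumulates at $\Gamma$. Section 7 derives the Harnack inequality and the counterexample. A cut-off procedure for harmonic functions is proved in the Appendix.

## 2 Preliminary results

### 2.1 Bounded solutions of the state equation

We use some standard facts. Every $y\in\mathcal H$ has nontangential limits $\phi\in L^\infty(\Gamma)$ almost everywhere and equals their Poisson integral $P_\Omega\phi$. Moreover, $|P_\Omega\phi|\le P_\Omega|\phi|\le\|\phi\|_\infty$. A bounded continuous subsolution with nontangential limit zero almost everywhere is nonpositive.

Solutions are real analytic, with the usual interior bounds for their derivatives and holomorphic extensions. The zero set of a nonzero solution has measure zero and no isolated points.

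### 2.2 Continuation and approximation theorems

**Theorem 1** (Luzin–Privalov, see [10, Chapter 6]) *A holomorphic function in a Jordan domain with rectifiable boundary vanishes identically if it has nontangential limit zero on a set of positive length.*

**Theorem 2** (Walsh, see [2, Section 2.6]) *Let $F\subset\mathbb R^n$ be compact with connected complement. Every function harmonic near $F$ is a uniform limit on $F$ of harmonic polynomials.*

The next result is [1, Theorem 1.10] combined with the local boundedness estimate.

**Theorem 3** *Let $\operatorname{div}(\mathsf A\nabla v)=Vv$ in $B_{4r}$, $r\le1$, where $\mathsf A$ is symmetric, uniformly elliptic and Lipschitz, and $V$ is bounded. Then*

$$\sup_{B_{2r}}|v|\le C\Big(\sup_{B_r}|v|\Big)^{\theta}\Big(\sup_{B_{4r}}|v|\Big)^{1-\theta},$$

*where $C$ and $\theta\in(0,1)$ depend only on $n$ and the bounds for the coefficients.*

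## 3 Study of the relaxed problem $(\mathcal P_r)$

### 3.1 Existence and relation to $(\mathcal P)$

**Theorem 4** *Problem $(\mathcal P_r)$ has a solution, and $\inf(\mathcal P)=\overline\delta$. The solutions of $(\mathcal P_r)$ are exactly the locally uniform limits of the states of minimizing sequences for $(\mathcal P)$.*

*Proof.* Bounded subsets of $\mathcal H$ are normal families, and $J$ is lower semicontinuous under locally uniform convergence. It thus suffices to approximate a solution $\overline y$ of $(\mathcal P_r)$ by states whose values of $J$ tend to $\overline\delta$.

Let $y_0=P_\Omega(y_d|_\Gamma)$. Then $\overline y-y_0=P_\Omega\phi$ with $|\phi|\le\overline\delta$. Choose continuous $\phi_j\to\phi$ almost everywhere with $|\phi_j|\le\overline\delta$. The functions $y_j=y_0+P_\Omega\phi_j$ converge to $\overline y$ locally uniformly, and $|y_j-y_d|\le\overline\delta+|y_0-y_d|$. The last term vanishes on $\Gamma$, so $J(y_j)\to\overline\delta$. Finally, replace the boundary values of $y_j$ by a polynomial within distance $1/j$. The resulting solution belongs to $C^1(\overline\Omega)$ and is a state. □

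### 3.2 Optimality system

We use Hahn–Banach duality, as is customary for such problems, see [8].

**Theorem 5** *Let $\overline\delta>0$. There exist a finite measure $\mu\ne0$ on $\Omega$ and $g\in L^1(\Gamma)$ with*

$$\int_\Omega P_\Omega\phi\,d\mu=\int_\Gamma g\phi\,ds\quad\text{for all }\phi\in L^\infty(\Gamma),\tag{2}$$

*such that every solution $\overline y$ of $(\mathcal P_r)$ satisfies*

$$y_d-\overline y=\overline\delta\,\frac{d\mu}{d|\mu|}\quad|\mu|\text{-a.e.},\qquad \overline y-y_d=\overline\delta\operatorname{sgn}g\quad\text{a.e. on }\{g\ne0\}.\tag{3}$$

*Proof.* After subtracting $y_0$ we may assume $y_d|_\Gamma=0$. Take a functional $\Lambda$ of norm one on $C_b(\Omega)$ which annihilates $\mathcal H$ and satisfies $\Lambda y_d=\overline\delta$. Regarded as a measure on the Stone–Čech compactification, it splits as $\mu+\Lambda_s$. Here $\mu$ is a measure on $\Omega$, $\Lambda_s$ annihilates $C_0(\Omega)$, and $\|\mu\|+\|\Lambda_s\|=1$.

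Define $g$ by (2), using Fubini's theorem. Since $\int g\phi\,ds=-\Lambda_s(P_\Omega\phi)$, we have $\|g\|_1\le\|\Lambda_s\|$. Therefore

$$\overline\delta=\int_\Omega y_d\,d\mu=\int_\Omega(y_d-\overline y)\,d\mu+\int_\Gamma g\overline y\,ds\le\overline\delta\,(\|\mu\|+\|g\|_1)\le\overline\delta.$$

Thus $\mu\neq0$, and equality throughout gives (3). □

## 4 The planar case

The combination of boundary uniqueness and the maximum principle used here has a precedent in $L^1$ approximation, see Khavinson, McCarthy and Shapiro [7, Theorem 3.6].

**Theorem 6** *If $n=2$, then $(\mathcal P_r)$ has exactly one solution for every $y_d\in C(\overline\Omega)$.*

*Proof.* We may assume $\overline\delta>0$. Suppose that $w\not\equiv0$ is the difference of two solutions, and let $E\subset\Gamma$ be the set where $w$ has a nonzero nontangential limit. By (3), $w=0$ on $\operatorname{supp}\mu\subset\Omega$ and $g=0$ almost everywhere on $E$. In particular, every nontangential cone at a point of $E$ avoids $\operatorname{supp}\mu$ near its vertex.

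Let $p$ be the Green potential of $\mu$ for $-\Delta+\gamma$, extended by zero. It belongs to every $L^q$ with $q<\infty$. By (2),

$$-\Delta p+\gamma p=\widetilde\mu:=\mu-g\,ds\quad\text{in }\mathbb R^2.$$

Hence $p$ is the logarithmic potential of $\widetilde\mu$ plus a $C^1$ function.

At almost every $\xi\in E$ we have $|\widetilde\mu|(B(\xi,r))=o(r)$. Let $z\to\xi$ nontangentially, and put $r=|z-\xi|$. The function $p$ vanishes near $z^*=2\xi-z$. Both $z$ and $z^*$ have distance at least $c(r+|\zeta-\xi|)$ from every $\zeta\in\operatorname{supp}\widetilde\mu$. Comparing the potentials at these two points, we get

$$|p(z)|+|\nabla p(z)|\le C\int\frac{r\,d|\widetilde\mu|(\zeta)}{(r+|\zeta-\xi|)^2}+o(1)\longrightarrow0.\tag{4}$$

Since $\mu\ne0$ and its support has area zero, there is a component $U$ of $\Omega\setminus\operatorname{supp}\mu$ on which $p\not\equiv0$. In $U$, the function $F=\partial_z(e^{-\sqrt\gamma x_1}p)$ satisfies $|\partial_{\bar z}F|\le\sqrt\gamma\,|F|$. The Cauchy transform gives a bounded function $h$ with $F\partial_{\bar z}h=\partial_{\bar z}F$, and then $e^{-h}F$ is holomorphic in $U$.

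Suppose that the points of $E$ whose short cones lie in $U$ form a set of positive length. The cones over a suitable compact subset generate a Lipschitz Jordan subdomain of $U$ whose boundary meets that set in positive length. Theorem 1 and (4) give $F=0$, and then $p=0$ in $U$. This contradicts the choice of $U$.

Consequently $|w|1_U$ has nontangential limit zero almost everywhere on $\Gamma$. It is a bounded continuous subsolution, because $w=0$ on $\partial U\cap\Omega$. Thus $w=0$ in $U$, and by analyticity in $\Omega$. □

## 5 Solutions with a sign on a zero set

From now on $n\ge3$, $d=n-1$, and $X=(x,t)\in\mathbb R^d\times\mathbb R$. We call the $t$-direction vertical and identify $\mathbb R^d$ with $\{t=0\}$. In this section $c,C>0$ depend only on $n$, and *solution* means a solution of $\Delta v=\gamma'v$ with some constant $\gamma'\in[0,1]$.

### 5.1 Auxiliary function

Let $\xi_{q,j}\in\mathbb R^d$, for $q\in\mathbb Z$ and $1\le j\le j_*$, be unit vectors which are periodic in $q$ with period $q_*$. For small $\alpha>0$ put $l=\alpha^{-2}$, $\lambda_q=e^{\alpha q}$, and

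$$U_q(x)=\frac1{j_*}\sum_j\cos(\xi_{q,j}\cdot x),\qquad W(x,t)=\sum_{q\in\mathbb Z}\lambda_q^{\,l}e^{-\lambda_qt}U_q(\lambda_qx).$$

The function $W$ is harmonic for $t>0$. Its rescaling at $X_0=(x_0,t_0)$ is

$$W_{X_0}(X)=(et_0/l)^l\,W(X_0+t_0X/l).$$

Let $\mathsf j(x)$ be the mean of $e^{i\xi\cdot x}$ over the unit sphere of $\mathbb R^d$. This Bessel function is radial, and its first zero $|x|=r_0>2$ is simple. For a unit vector $\mathbf e=(\mathbf e',\mathbf e_n)$, choose a unit vector $\hat{\mathbf e}\in\mathbb R^d$ with $\mathbf e'=|\mathbf e'|\hat{\mathbf e}$.

**Definition 1** *Let $\varrho,\varepsilon_0>0$. Take orthonormal coordinates $(s,s_n)\in\mathbb R^d\times\mathbb R$ centered at $Z$, with vertical $s_1$-axis and with the $s_n$-axis along $\hat{\mathbf e}$. A* wall *for $\mathbf e$ at $Z$ is a graph $\{s_n=g(s),\ |s|\le3\varrho\}$ such that*

- *$g$ extends holomorphically to the complex ball $|s|<4\varrho$, with $|g|\le1$;*
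- *$|g-g_0|\le\varepsilon_0$ for real $s$, where $g_0(s)=(r_0^2-s_2^2-\dots-s_d^2)^{1/2}-r_0$;*
- *the outer unit normal $\nu$ of $\{s_n<g\}$ satisfies $\mathbf e\cdot\nu\ge\varrho\alpha$.*

**Lemma 1** *There is $\varrho=\varrho(n)\le1/10$ such that, for every $\varepsilon_0>0$, the vectors $\xi_{q,j}$ and a number $S_0$ can be chosen with the following property. Let $S\ge2S_0+4$, let $\alpha$ be sufficiently small, and then let $\varepsilon_1>0$ be sufficiently small. Suppose that a solution $w$ satisfies*

$$|w-W_{X_0}|\le\varepsilon_1\quad\text{in }B_S\tag{5}$$

*for some $X_0$. Then $w\not\equiv0$. For every $\mathbf e$, each line in $\mathbb R^d$ which meets $B_1$ contains a point $Z\in B_{S_0}$ at which $\{w=0\}$ contains a wall for $\mathbf e$.*

*Proof.* Define $\tau_q$ by $\lambda_qt_0/l=e^{\alpha\tau_q}$, so that $\tau_{q+1}=\tau_q+1$. The function $V=e^tW_{X_0}$ is

$$V=\sum_qb_q\exp\big((1-e^{\alpha\tau_q})t\big)U_q(\lambda_qx_0+e^{\alpha\tau_q}x),\qquad b_q=\exp\big(l(1+\alpha\tau_q-e^{\alpha\tau_q})\big).$$

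For small $\alpha$ we have $b_q\exp(2e^{\alpha\tau_q})\le Ce^{-c|\tau_q|}$. Hence, as $\alpha\to0$,

$$V=\sum_qe^{-\tau_q^2/2}U_q(\lambda_qx_0+x)+o(1),\qquad -\frac{\partial_tV}{\alpha}=\sum_q\tau_qe^{-\tau_q^2/2}U_q(\lambda_qx_0+x)+o(1),\tag{6}$$

uniformly for all $X_0$, $|x|\le S$ and $|t|\le1$.

• We choose the vectors. Fix a small $\varepsilon>0$. Take $q_*\ge6$ so large that the terms with $|\tau_q|\ge q_*/2$ contribute at most $\varepsilon$ to the sums in (6). Take $j_*>d/\varepsilon$ and vectors with

$$\Big|j_*^{-1}\sum_je^{i\xi_{q,j}\cdot x}-\mathsf j(x)\Big|<\varepsilon\quad\text{for }|x|\le r_0+1.$$

For linearly independent $k^1,\dots,k^d\in\mathbb Z^{q_*j_*}$, consider the determinant of the $d$ vectors $\sum_{q,j}k^i_{q,j}\xi_{q,j}$. It is a nonzero polynomial which is affine in each $\xi_{q,j}$, so it does not vanish identically on the product of the unit spheres. Since $d\ge2$, this product is a connected analytic manifold. After a small perturbation all these determinants are therefore nonzero.

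For every unit $b\in\mathbb R^d$, the $q_*j_*$ numbers $\xi_{q,j}\cdot b$ then satisfy at most $d-1$ independent integer relations. They become rationally independent when at most $d-1$ of them are deleted. By Kronecker's theorem, every line contains a point $Z$ at which all but at most $d-1$ of the phases

$$\xi_{q,j}\cdot(\lambda_qx_0+Z),\qquad|\tau_q|<q_*/2,$$

are within $\varepsilon$ of arbitrarily prescribed values modulo $2\pi$. Directions and phases range over compact sets. Thus for lines meeting $B_1$ we can take $|Z|<S_0$, with $S_0$ independent of $\alpha$ and $X_0$.

• We prescribe the phases. The values $\theta+\xi_{q,j}\cdot a$ with $|a|\le r_0$ give

$$U_q(\lambda_qx_0+x)=\cos\theta\;\mathsf j(x-Z+a)+O(\varepsilon)\quad\text{for }|x-Z|\le1.$$

Let $q$ be the index with $\tau_q\in[0,1)$. In the first sum of (6), make its term approximate $e^{-2}\mathsf j(x-Z+r_0\hat{\mathbf e})$. Make the terms $q+1$ and $q-1$ approximate $\pm e^{-2}\mathsf j(x-Z)$ and $\mp e^{-2}\mathsf j(x-Z)$, where $\pm\mathbf e_n\ge0$. Take $\theta=\pi/2$ for the other terms. In $B(Z,1)$ we obtain

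$$e^2V=\mathsf j(x-Z+r_0\hat{\mathbf e})+O(\varepsilon),$$

$$-e^2\alpha^{-1}\partial_tV=\tau_q\,\mathsf j(x-Z+r_0\hat{\mathbf e})\pm2\,\mathsf j(x-Z)+O(\varepsilon).$$

If $\varepsilon_1\le\varepsilon\alpha$, the same formulas hold for $e^tw$ in $B(Z,1/2)$. This function has a bounded holomorphic extension to a complex ball, with radius and bound depending only on $n$. Thus the first error also tends to zero with $\varepsilon$ on a smaller complex ball. The implicit function theorem gives the first two properties of a wall. The third follows from $-\mathbf e\cdot\nabla(e^tw)\ge c|\mathbf e'|+c\alpha|\mathbf e_n|$, which holds in a ball of fixed radius about $Z$. □

### 5.2 A local estimate

Put $\eta=\alpha^{3/2}$ and $\kappa=\eta/S$. Let $\Sigma$ be the set of unit vectors orthogonal to $\mathbf e$, and let $\Sigma_\kappa$ be its $\kappa$-neighborhood in $\mathbb R^n$. Throughout this subsection, $v$ is a solution with

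$$f:=e^{-R\,\mathbf e\cdot X}v,\qquad|f|\le1\quad\text{in }B_S.\tag{7}$$

The number $\alpha$ is small, and $R$ exceeds a threshold depending only on $n,S,\alpha$. It will be essential that the constants $c$ in the exponents do not depend on $S$ or $\alpha$.

In $B_{S-1}$, the derivatives of $f$ of order $j$ are $O(R^j)$. By interpolation, exponentially small integral bounds therefore imply pointwise bounds with a smaller $c$.

**Lemma 2** *There is a function $\widetilde f(X)=\int_{\Sigma_\kappa}A(\xi)e^{iR\xi\cdot X}d\xi$ with $\|A\|_1\le R^n$ and $|f-\widetilde f|\le e^{-c\eta R}$ in $B_{S/2}$.*

*Proof.* Write $\langle\cdot\rangle$ for the mean over $|Y|=1$, and define the entire function $\mathsf M$ by $\mathsf M(\zeta\cdot\zeta)=\langle e^{\zeta\cdot Y}\rangle$. For a small $\epsilon=\epsilon(n)$ put

$$\mathcal Tf(X)=\big\langle e^{\epsilon\,\mathbf e\cdot Y}f(X+\epsilon Y/R)\big\rangle-\mathsf M(\epsilon^2\gamma'/R^2)f(X).$$

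The mean value property gives $\mathcal Tf=0$. At the frequency $R\xi$, the symbol of $\mathcal T$ is $\mathsf M(\epsilon^2(\mathbf e+i\xi)^2)-1+O(R^{-2})$.

Its modulus is at most $4$, and at least $c\kappa$ outside $\Sigma_\kappa$. Indeed, if $\epsilon|\xi|$ is below a small constant, we use $\mathsf M'(0)\ne0$ and $(\mathbf e+i\xi)^2=1-|\xi|^2+2i\,\mathbf e\cdot\xi$. Otherwise $|\langle e^{i\epsilon\xi\cdot Y}\rangle|$ stays below one by a fixed amount, and the factor $e^{\epsilon\,\mathbf e\cdot Y}$ changes this mean by at most $2\epsilon$.

A rescaled Chebyshev polynomial $\mathsf p$ of degree $\lfloor SR/8\rfloor$ satisfies $\mathsf p(0)=1$, $|\mathsf p|\le1$ on $[0,16]$, and $|\mathsf p|\le2e^{-c'SR\kappa}$ on $[c^2\kappa^2,16]$. The function $f_1=\mathsf p(\mathcal T^*\mathcal T)(1_{B_S}f)$ equals $f$ in $B_{3S/4}$, because $\mathcal T$ has range $\epsilon/R$.

Let $\widetilde f$ be the part of $f_1$ with frequencies in $R\Sigma_\kappa$. Plancherel's theorem gives the bound for $A$ and $\|f_1-\widetilde f\|_2\le2|B_S|^{1/2}e^{-c'\eta R}$. Interpolation completes the proof. □

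**Lemma 3** *There are $\varepsilon_0,\varrho_1\in(0,\varrho/8)$, depending only on $n$, with the following property. If $f\ge-e^{-R}$ on a wall for $\mathbf e$ at $Z\in B_{S/2-2}$, then*

$$\|f\|_{L^2(B(Z-2\varrho_1\hat{\mathbf e},\,\varrho_1))}\le e^{-c\eta R}.$$

*Proof.* We first show that $f$ is small on the wall, whose points we denote by $X(s)$. For $|s^0|\le2\varrho$ and $\xi\in\Sigma_\kappa$ consider

$$I=\int_{|s-s^0|<\varrho}\exp\big(iR\phi(s)-R\eta(s-s^0)^2\big)\,ds,\qquad\phi(s)=\xi\cdot X(s).$$

A vector of $\Sigma$ has a tangential component of length at least $\mathbf e\cdot\nu$. Hence $|\nabla\phi|\ge\varrho\alpha-\kappa\ge\varrho\alpha/2$.

Deform $s$ to $s+i\lambda\nabla\phi/|\nabla\phi|$, where $0\le\lambda\le c\alpha^{1/2}$. There $\operatorname{Im}\phi=\lambda|\nabla\phi(s)|+O(\lambda^3)$, so the integrand is bounded by

$$\exp\big(-R(\varrho\alpha\lambda/8+\eta|s-s^0|^2)\big).$$

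Stokes' theorem gives $|I|\le e^{-c\eta R}$. By Lemma 2, the integral of $f(X(s))e^{-R\eta|s-s^0|^2}$ satisfies a bound of the same form. The sign assumption allows us to replace $f$ by $|f|$. Thus $f^\sharp(s,s_n):=f(X(s))$ and its derivatives up to order two are at most $e^{-c\eta R}$ for $|s|\le\varrho$.

• Next we prove a Carleman estimate of the type used in [9]. Put $D=B(Z,\varrho)\cap\{s_n<g\}$ and, for small $\sigma>0$,

$$h=-s_n+\frac{s_1^2-2s_2^2-\dots-2s_n^2}{8r_0},\qquad\varphi=-\mathbf e\cdot X-\sigma h.$$

We claim that, for large $R$ and all real $F\in C_c^\infty(B(Z,\varrho))$ which vanish on the wall,

$$R\,\|e^{R\varphi}F\|_{L^2(D)}\le\|e^{R\varphi}\Delta F\|_{L^2(D)}.\tag{8}$$

With $z=e^{R\varphi}F$ we have $e^{R\varphi}\Delta F=L_1z+L_2z$, where $L_1=\Delta+R^2|\nabla\varphi|^2$ and $L_2=-2R\nabla\varphi\cdot\nabla-R\Delta\varphi$. We shall take $\sigma=c''\eta$, so that $\partial_\nu\varphi<0$ on the wall. Integration by parts gives the boundary term $-R\int\partial_\nu\varphi\,(\partial_\nu z)^2\ge0$, and hence

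$$(L_1z,L_2z)\ge\frac{\sigma R}{2r_0}\int_D\Big(2|\nabla z|^2-3(\partial_tz)^2+R^2\big(2|\nabla\varphi|^2-3(\partial_t\varphi)^2\big)z^2\Big).\tag{9}$$

Suppose that $\|z\|=1$ and $\|L_1z+L_2z\|<R$. Let $o(1)$ denote quantities which are small with $\sigma$ and $1/R$. From $(L_2z,z)=0$ we get $\|\nabla z\|^2=(1+o(1))R^2$. Then (9) implies $\|L_2z\|^2\le CR^3$, so $\|\mathbf e\cdot\nabla z\|=o(1)R$. It follows that $\|\partial_tz\|^2\le(1-\mathbf e_n^2+o(1))R^2$.

The integral in (9) is therefore at least $(1-o(1))R^2$. This gives $\|L_1z+L_2z\|^2\ge c\sigma R^3$, a contradiction for large $R$. So (8) holds.

• Since $g_0\le-(s_2^2+\dots+s_d^2)/(2r_0)$, we have $h\ge c|X-Z|^2-C\varepsilon_0$ in $D$. We can therefore choose $c_1$, then $\varrho_1$, and then $\varepsilon_0\le\varrho_1/2$ such that

$$h\ge3c_1\ \text{ in }D\setminus B(Z,\varrho/2),\qquad h\le c_1\ \text{ in }B(Z-2\varrho_1\hat{\mathbf e},\varrho_1)\subset D.$$

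Apply (8) to $F=\chi e^{R\,\mathbf e\cdot X}(f-f^\sharp)$, where the cut-off function $\chi$ equals one in $B(Z,\varrho/2)$. The equation for $v$ yields

$$(R-1)\,\|\chi e^{-R\sigma h}(f-f^\sharp)\|_{L^2(D)}\le CR^2\big(e^{-3c_1\sigma R}+e^{(C\sigma-c\eta)R}\big).$$

For $c''$ sufficiently small, the assertion follows. □

We now fix $\varepsilon_0$, the vectors $\xi_{q,j}$ and $S_0$. They depend only on $n$. The next proof uses the Gaussian transform familiar from analytic microlocal analysis [12].

**Lemma 4** *There is $S=S(n)$ such that the following holds for small $\alpha$ and large $R$. If a solution $w$ satisfies (5), $v$ satisfies (7), and $f\ge-e^{-R}$ on $\{w=0\}\cap B_{S/2}$, then $|v(0)|\le e^{-\kappa R/5}$.*

*Proof.* Put

$$T(X,\theta)=\int A(\xi)e^{iR\xi\cdot X-R|\xi-\theta|^2/2}\,d\xi,\qquad\text{so that}\qquad\widetilde f(0)=\Big(\frac R{2\pi}\Big)^{n/2}\int T(0,\theta)\,d\theta.$$

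The points $\theta$ at distance more than $\sqrt\kappa$ from $\Sigma$ contribute at most $e^{-\kappa R/4}$. Consider the remaining case, in which $|\theta-\omega|^2\le\kappa$ for some $\omega\in\Sigma$.

The plane spanned by $\mathbf e$ and $\omega$ contains a horizontal unit vector $b$. Apply Lemmas 1 and 3 to the line $2\varrho_1\hat{\mathbf e}+\mathbb Rb$. They show that $f$, and hence $\widetilde f$, is exponentially small in a ball $B(\tau_0b,\varrho_1)$ with $|\tau_0|\le S_0+1$. For real $X$,

$$|T(X,\theta)|\le\Big(\frac R{2\pi}\Big)^{n/2}\int|\widetilde f(Y)|e^{-R|X-Y|^2/2}\,dY.$$

Thus the entire function $G(\tau)=e^{-iR\tau\,\omega\cdot b}\,T(\tau b,\theta)$ is bounded by $e^{-c\eta R}$ on the real interval $|\tau-\tau_0|\le\varrho_1/2$.

For $\xi\in\Sigma$ we have $\mathbf e\cdot(\xi-\omega)=0$ and $|\omega\cdot(\xi-\omega)|=|\xi-\omega|^2/2$. Hence $|b\cdot(\xi-\omega)|\le|\xi-\theta|^2+5\kappa$ on $\Sigma_\kappa$. This gives $|G|\le R^ne^{3\kappa R}$ in the strip $|\operatorname{Im}\tau|\le1/2$. By the two-constants theorem,

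$$|T(0,\theta)|=|G(0)|\le R^ne^{(3\kappa-c_2\eta)R},\qquad c_2=c_2(n).$$

Choose $S\ge\max(2S_0+4,4/c_2)$. Then $c_2\eta\ge4\kappa$, and the assertion follows from Lemma 2. □

**Remark 1** The gain $\kappa=\alpha^{3/2}/S$ is much larger than $\alpha^2=1/l$, the ratio between the wavelength of $W$ and the height. Lemma 7 rests on this comparison.

## 6 Construction of the difference of two solutions

We assume (C). Fix $\alpha$ so small that Lemma 4 applies and

$$C_*S^2\alpha^2<\kappa/5,\tag{10}$$

where $C_*=C_*(n)$ is the constant in (18) below. Fix an integer $p\ge100\,l$. From now on, constants may also depend on $\alpha$, $p$, $\gamma$ and $\Omega$.

### 6.1 Boundary coordinates

Let $Q=[0,1]^d$. Parametrize part of $\Gamma$ conformally by a neighborhood of $Q$. Extend the parametrization along the inner normals, with speed equal to the conformal factor. This gives a smooth chart $\Phi(x,t)$ for which $D\Phi(x,0)$ is a similarity. We identify points with their coordinates and extend functions on $Q$ by zero to $\Gamma$ or $\mathbb R^d$.

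Let $P$ be the Poisson integral for the Laplace equation in $\{t>0\}$. Near $Q$,

$$|P_\Omega\phi-P\phi|\le Ct^{1/2}\|\phi\|_\infty\quad\text{for }\phi\in L^\infty(Q).\tag{11}$$

To see this, multiply $P\phi$ by a cut-off function equal to one near $Q$. In the chart, the Laplacian of $\Omega$ is a multiple of the flat one, up to terms $O(t)\nabla^2+O(1)\nabla$. The product therefore has boundary values $\phi$ and a residual $O(\|\phi\|_\infty/d_\Gamma)$, where $d_\Gamma$ is the distance to $\Gamma$. Now use the bound $Cd_\Gamma(X)^{1/2}d_\Gamma(Y)|X-Y|^{1/2-n}$ for the Green function, see [13].

### 6.2 Boundary data

For a dyadic $\rho\le1/4$, let $H(\rho)$ be the set of vertices of the lattice $\rho\mathbb Z^d$ in $[\rho,1-\rho]^d$. Let $H'(\rho)$ be the union of its one-dimensional edges in that cube. The following lemma, proved in the Appendix, makes a harmonic function small near these sets at little cost.

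**Lemma 5** *Let $r/\rho$ be sufficiently small. Let either $H=H(\rho)$ and $\vartheta=(r/\rho)^2$, or $H=H'(\rho)$ and $\vartheta=r/\rho$. For every $\psi\in L^\infty(Q)$ there is $\psi'\in L^\infty(Q)$ such that*

*(i) $\|\psi'\|_\infty\le(1+C\vartheta)\|\psi\|_\infty$, and the mean of $|\psi'-\psi|$ over each lattice cube is at most $C\vartheta\|\psi\|_\infty$;*

*(ii) $|P\psi'(X)|\le C\|\psi\|_\infty(\operatorname{dist}(X,H)/r)^p$;*

*(iii) $|P\psi'-P\psi|\le C\mathsf m$, where*

$$\mathsf m(X)=\sup_{Y\in\mathbb R^d\times(0,\rho]}|P\psi(Y)|\,(1+|X-Y|/\rho)^{-p}.$$

Let $k_0$ be large. For $k\ge k_0$, let $N=N_k$ be the least power of two with $N\ge k^{1/11}$. Starting from $h_{k_0}=1$, define lengths by the following table.

| length | $s_k$ | $\rho_k$ | $r_k$ | $\rho_k'$ | $\hat t_k$ | $r_k'$ | $t_k$ | $h_{k+1}$ |
|---|---|---|---|---|---|---|---|---|
| divided by $h_k$ | $N^3$ | $N^{-2}$ | $N^{-8}$ | $N^{-9}$ | $N^{-10}$ | $N^{-21}$ | $N^{-23}$ | $N^{-25}$ |

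The function $W$ grows like $t^{-l}$. We compensate for this with the slowly varying amplitudes

$$a_k(x)=c_k\,(c_{k+1}/c_k)^{\sin^2(\pi x_1/s_k)},\qquad c_k=k^{-2}h_{k+1}^{\,l}.$$

Since $\log(c_k/c_{k+1})\le C\log N$, we have, as $k\to\infty$,

$$a_k(x')=(1+o(1))a_k(x)\ \text{ for }|x-x'|\le N^2h_k,\qquad h_k^{|\beta|}\partial^\beta a_k=o(a_k)\ \text{ for }\beta\ne0.\tag{12}$$

Let $\zeta_q\in C_c^\infty(Q)$ equal one at distance at least $1/\lambda_q$ from $\partial Q$, with $|\partial^\beta\zeta_q|\le C_\beta\lambda_q^{|\beta|}$. Put

$$M_k=\sum_{h_{k+1}<1/\lambda_q\le h_k}\phi_q,\qquad\phi_q=\lambda_q^{\,l-2p}(-\Delta_x)^p\big[\zeta_q\,a_k\,U_q(\lambda_q\,\cdot)\big].$$

Then $\|M_k\|_\infty\le Ck^{-2}$, and

$$|P\phi_q(X)|\le C\lambda_q^{\,l}\Big(a_k(x)\min\big(1,(\lambda_qt)^{-2p}\big)+c_kN^{-2p}\Big).\tag{13}$$

For (13), split the function in brackets smoothly at distance $Nh_k$ from $x$. Then use (12) and the following bounds for the Poisson kernel $P_t$:

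$$\|\Delta_x^pP_t\|_1\le Ct^{-2p},\qquad\int_{|x|>s}|\Delta_x^pP_t|\le Cs^{-2p}.\tag{14}$$

Starting from $\psi_{k_0-1}=0$, step $k$ of the construction consists of three operations:

1. Apply Lemma 5 to $\psi_{k-1}$ with $H(\rho_k)$ and $r_k$.
2. Apply it to the result with $H'(\rho_k')$ and $r_k'$, and call the outcome $\widetilde\psi_k$.
3. Put $\psi_k=\widetilde\psi_k+M_k$.

In both applications $\vartheta=N^{-12}\le k^{-12/11}$, which is summable. By (i), the functions $\psi_k$ are uniformly bounded and converge in $L^1$ to some $\psi\in L^\infty(Q)$. We define $w=P_\Omega\psi$.

### 6.3 Behavior near the network

Let $E_k$ be the set of points $z\in H(\rho'_{k-1})$ with $z_1\in s_{k-1}(\mathbb Z+\frac12)$. At these points $a_{k-1}(z)=a_k(z)=c_k$. The $k$-th part of the network is

$$T_k=\big(H'(\rho'_k)\times\{t_k\}\big)\ \cup\ \big(H(\rho_k)\times[t_k,\hat t_k]\big)\ \cup\ \big(E_k\times[t_k,t_{k-1}]\big).$$

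We call its three pieces the *grid*, the *posts* and the *links*. The links join $T_k$ to $T_{k-1}$. Let $\mathsf d$ be the hyperbolic distance in $\{t>0\}$. Let $T_k^*$ be the set of points within hyperbolic distance $\log(N/2)$ of $T_k$.

**Lemma 6** *As $k\to\infty$, uniformly for $X_0=(x_0,t_0)\in T_k$ and $\mathsf d(X,X_0)\le\log(N/2)$,*

$$w(X)=a_k(x_0)\big(W(X)+o(t^{-l})\big),\tag{15}$$

$$P_\Omega|\psi|(X)\to0,\qquad P_\Omega1_Q(X)\to1.\tag{16}$$

*Proof.* We have $2t_0/N\le t\le Nt_0/2$ and $|x-x_0|\le N\min(t,t_0)/4$. Consequently

$$Nh_{k+1}\le t\le N^3h_k,\qquad\operatorname{dist}(x,\partial Q)\ge N^2t,\qquad a_k(x_0)t^{-l}\ge cN^{-75l}.$$

Errors $O(N^{-p})$ are thus negligible in (15). Since $h_k$ decreases at least exponentially, (11) allows us to replace $P_\Omega$ by $P$. By (iii) and (14), all steps after step $k$ change the value at $X$ by at most $C\sum_{j>k}(h_j/t)^p=O(N^{-p})$.

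We also note a consequence of (iii). Let $\beta\ge0$, $s>0$ and a point $Y_0$ be given. Then Lemma 5 preserves, up to a constant factor, any bound for the Poisson integral of the form

$$\beta+\big((|Y-Y_0|+\rho)/s\big)^p.\tag{17}$$

• We remove the contributions of the earlier steps. If $X_0$ lies on the grid, then (ii) gives $P\widetilde\psi_k(X)=O(N^{-p})$. If it lies on a post, the same follows from (ii) for the first operation and (17) for the second.

If $X_0$ lies on a link, (ii) gives $P\widetilde\psi_{k-1}=O(N^{-p})$ within distance $CNt_{k-1}$ of $(x_0,0)$. We must check that the first two operations of step $k$ have a negligible effect. For $t\ge N\rho_k$ this follows from (iii). For $t<N\rho_k=h_k/N$, estimate (13) shows that

$$|P\psi_{k-1}|\le C(c_kh_k^{-l}+N^{-p})$$

within distance $2N\rho_k$ of $X$. Applying (iii) twice bounds the change at $X$ by the same quantity, which is $o(c_kt^{-l})$.

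• It remains to evaluate $PM_k(X)$ for the grid and the posts, and $P(M_{k-1}+M_k)(X)$ for the links. Fix $L>1$. For large $k$, all indices $q$ with $1/L\le\lambda_qt\le L$ occur in these sums.

By (12), the amplitudes of these terms at $x$ are $(1+o(1))a_k(x_0)$. For a link we use here $a_{k-1}(x_0)=a_k(x_0)$, and the fact that $t\le Lh_k$ if such a term belongs to $M_k$. Within distance $Nt/L$ of $x$ we may freeze the amplitude, and $\zeta_q=1$ there. By (14), the rest is negligible. Thus

$$P\phi_q(X)=a_k(x_0)\lambda_q^{\,l}\big(e^{-\lambda_qt}U_q(\lambda_qx)+o(1)\big).$$

All amplitudes occurring in the sums are at most $2a_k(x_0)$ at $x$. By (13), the other indices contribute at most $CL^{-l}a_k(x_0)t^{-l}+O(N^{-p})$. The corresponding terms of $W$ sum to at most $CL^{-l}t^{-l}$. Letting $k\to\infty$ and then $L\to\infty$ proves (15).

• Let $r=r_k'$, $r_k$ or $r'_{k-1}$ for the grid, the posts or the links, respectively. By (ii) and (17),

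$$|\psi_k(x')|\le C\big(|x'-x_0|/r+1/N\big)^p+Ck^{-2},$$

while $|X-(x_0,0)|\le Cr/N$. Since $\psi_k$ is bounded, $P|\psi_k|(X)\to0$. By (i), $P|\psi-\psi_k|(X)\le C\sum_{j>k}j^{-12/11}$. Finally, $\operatorname{dist}(x,\partial Q)/t\to\infty$ gives $P1_Q(X)\to1$. □

By (15) and Lemma 1, $w\not\equiv0$. Multiplying by a constant, we may assume $\|\psi\|_\infty\le1$.

## 7 The case $n\ge3$

### 7.1 A Harnack inequality on the zero set

Let $\mathcal N=\{X\in\Omega:w(X)=0\}$. Let $\mathcal V$ be the space of solutions of $-\Delta v+\gamma v=0$ in $\Omega$ which extend continuously by zero to $\Gamma\setminus Q$. Put $D_k=\Omega\setminus\{\operatorname{dist}(X,Q)<\rho_k\}$, with the distance taken in the chart. For $v\in\mathcal V$ set

$$m_k=\sup_{D_k}|v|,\qquad b_k=\sup_{\mathsf d(X,T_k)\le1}|v(X)|.$$

Since $T_k^*\subset D_{k+1}$, we have $b_k\le m_{k+1}$.

**Lemma 7** *For large $k$ there is a finite set $K_k\subset\mathcal N\cap T_k^*$ such that every $v\in\mathcal V$ with $v\ge0$ on $K_k$ satisfies*

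$$b_k\le e^{k^5}\max\big(b_{k-1},\,e^{-k^9}m_{k+1}\big).$$

*Proof.* Let $v\not\equiv0$ and $X_0\in T_k$. Put $\Psi=\Lambda\exp(200\,\mathsf d(\cdot,X_0))$ with a large constant $\Lambda\ge1$. Let $X_*=(x_*,t_*)$ maximize $|v|e^{-\Psi}$ on the ball $\mathsf d(\cdot,X_0)\le\frac12\log N+1$. We claim that $1\le\mathsf d(X_*,X_0)\le\frac12\log N$ is impossible.

Otherwise, introduce coordinates $Z$ by the similarity $Z\mapsto\Phi(X_*)+(t_*/l)D\Phi(x_*,0)Z$. In these coordinates $v$ and $w$ are solutions in the sense of Section 5. On $B_S$, the similarity differs from $\Phi(X_*+t_*Z/l)$ by $O(t_*^2)$. By (15), a multiple of $w$ therefore satisfies (5), with center $X_*$.

Write $\nabla_Z\Psi(0)=R\mathbf e$. Then $R$ is comparable to $\Psi(X_*)/l$, and the second derivatives of $\Psi$ in $B_S$ are $O(\Psi(X_*)/l^2)$. For large $k$, the constants in both statements depend only on $n$. The choice of $X_*$ gives

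$$|v|\le|v(X_*)|\exp\big(R\,\mathbf e\cdot Z+C_*S^2\alpha^2R\big)\quad\text{in }B_S.\tag{18}$$

So a positive multiple of $v$ satisfies (7). Choose $\Lambda$ such that $R$ exceeds the threshold of Lemma 4.

Since $R\le CN^{100}$, we can take for $K_k$ a net in $\mathcal N\cap T_k^*$, independent of $v$ and $X_0$, whose mesh in the $Z$-coordinates is below $e^{-2R}$. From $|\nabla f|\le CR$ we then get $f\ge-e^{-R}$ on $\mathcal N\cap B_{S/2}$. Lemma 4 yields $1\le\exp(C_*S^2\alpha^2R-\kappa R/5)$, contrary to (10).

This proves the claim. As $\Psi\ge N^{100}\ge k^9$ on the outer shell, it follows that

$$\sup_{\mathsf d(\cdot,X_0)\le2}|v|\le C\max\Big(\sup_{\mathsf d(\cdot,X_0)\le1}|v|,\ e^{-k^9}m_{k+1}\Big).$$

Every point of $T_k$ is joined to $T_{k-1}$ by a path in $T_k$ of hyperbolic length at most $Cs_{k-1}/t_k\le CN^{51}=o(k^5)$. Iteration along this path proves the lemma. □

**Lemma 8** *For large $k$ and all $v\in\mathcal V$,*

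$$m_k\le k^C\,b_k^{\,\theta}\,m_{k+1}^{1-\theta},\qquad\theta=k^{-3/4}.$$

*Proof.* Normalize $m_{k+1}=1$. First let $h$ be harmonic in the unit ball of $\mathbb R^{n+1}$ with $|h|\le1$. Suppose that $|h|\le\beta$ in $B(a,c\epsilon)$, where $|a|=1-\epsilon$. Then

$$\sup_{B_{1/2}}|h|\le C\epsilon^{-C}\beta^{c'\epsilon}.\tag{19}$$

Indeed, let $\mathsf T$ be a Möbius map of the ball onto itself with $\mathsf T(0)=a$. The function $|\mathsf T'|^{(n-1)/2}h\circ\mathsf T$ is harmonic, and $\epsilon/2\le|\mathsf T'|\le2/\epsilon$. The preimage of $B(a,c\epsilon)$ contains a fixed ball about the origin, and the preimage of $B_{1/2}$ lies in $B_{1-\epsilon/3}$. Logarithmic convexity of the spherical $L^2$ means gives (19).

Let $X_0$ be the top of a post. Take the interior ball of radius $C\rho_k$ which touches $\Gamma$ at the point nearest to $X_0$. Reduce its radius by $d_\Gamma(X_0)/2$, keeping the center. The resulting ball $B$ lies in $D_{k+1}$.

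The function $v(X)\cos(\sqrt\gamma\,\tau)$ is harmonic in $n+1$ variables. We apply (19) to it, with $\epsilon$ comparable to $\hat t_k/\rho_k=N^{-8}$. This gives $|v|\le k^Cb_k^{cN^{-8}}$ in $\frac12B$.

Now reflect $v$ oddly across $\{t=0\}\setminus Q$. In the chart the equation has divergence form, with a matrix which is scalar at $t=0$. The reflected matrix is therefore Lipschitz.

Each point of $\partial D_k\cap\Omega$ can be reached from one of the balls $\frac12B$ by a bounded number of balls of radius $c\rho_k$ which stay at distance $\rho_k/2$ from $Q$. Theorem 3 carries the estimate to $\partial D_k\cap\Omega$, with other constants. The maximum principle extends it to $D_k$. Finally, $cN^{-8}\ge k^{-3/4}$ for large $k$. □

**Theorem 7** *Assume $n\ge3$ and (C). There is $k_1$ such that the set $K=\bigcup_{k>k_1}K_k\subset\mathcal N$, which has no accumulation point in $\Omega$, has the following property. If $v\in\mathcal V$ satisfies $v\ge0$ on $K$ and*

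$$m(v):=\sup_{k>k_1}e^{-k^7}m_k<\infty,$$

*then $m(v)\le b_{k_1}$.*

*Proof.* Otherwise we can normalize $m(v)=1>b_{k_1}$. Then $e^{-k^9}m_{k+1}\le1$, and Lemma 7 gives $b_k\le e^{k^6}$ by induction. By Lemma 8,

$$\log m_k\le C\log k+k^6+(1-k^{-3/4})(k+1)^7\le k^7-1$$

for all $k>k_1$, if $k_1$ is large. This contradicts $m(v)=1$. □

### 7.2 Result for $(\mathcal P_r)$

**Lemma 9** *There are disjoint finite sets $F^+,F^-\subset\mathcal N\setminus K$ such that no function $P_\Omega\phi$ with $\phi\in L^\infty(Q)$ is positive on $K\cup F^+$ and negative on $F^-$.*

*Proof.* Consider the space $\mathcal V_0=\{v\in\mathcal V:m(v)<\infty\}$ with the norm $\|v\|=b_{k_1}$. It contains the functions $P_\Omega\phi$. Let $\mathcal C\subset\mathcal V_0$ be the cone of functions which are nonnegative on $K$.

By Theorem 7 and elliptic estimates, every bounded sequence in $\mathcal C$ has a subsequence which converges locally uniformly, hence in norm, to an element of $\mathcal C$. In particular, the subspace $\mathcal X=\{v\in\mathcal V_0:v|_{\mathcal N}=0\}$ is finite dimensional.

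Since $\mathcal N$ has no isolated points, $\mathcal N\setminus K$ contains two disjoint sequences, each dense in $\mathcal N$. Let $F_j^+$ and $F_j^-$ consist of their first $j$ points. If the lemma were false, there would be $v_j\in\mathcal C\setminus\mathcal X$ with $\pm v_j\ge0$ on $F_j^\pm$.

Subtracting elements of $\mathcal X$ preserves these conditions, so we may assume $\|v_j\|=\operatorname{dist}(v_j,\mathcal X)=1$. A limit of a subsequence is both nonnegative and nonpositive on $\mathcal N$. It thus lies in $\mathcal X$, a contradiction. □

**Theorem 8** *Let $n\ge3$ and $\gamma\ge0$, and assume (C). There exist $y_d\in C(\overline\Omega)$ with $y_d|_\Gamma=0$ and functions $\overline y,w\in\mathcal H$, $w\not\equiv0$, such that $\overline y+\lambda w$ solves $(\mathcal P_r)$ for every $\lambda\in[-1,1]$.*

*Proof.* Enumerate $K\cup F^+\cup F^-$ as $X_1,X_2,\dots$. Put $\sigma_i=-1$ for $X_i\in F^-$ and $\sigma_i=1$ otherwise. In the space of null sequences consider

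$$\mathcal O=\Big\{(\beta_i):\ \inf_i\sigma_i\big(\beta_i+P_\Omega\phi(X_i)\big)>0\ \text{ for some }\phi\in L^\infty(Q)\Big\}.$$

This is an open convex cone. It is nonempty by (16), and it does not contain zero by Lemma 9. Hence there is $(\mu_i)\in\ell^1$ with $\sum\mu_i\beta_i>0$ on $\mathcal O$. Define $g\in L^1(\Gamma)$ by $\int_\Gamma g\phi\,ds=\sum\mu_iP_\Omega\phi(X_i)$, and put

$$\phi_0=1-|\psi|\ \text{ on }Q,\qquad\phi_0=-\operatorname{sgn}g\ \text{ on }\Gamma\setminus Q,\qquad v_0=P_\Omega\phi_0.$$

Then $|v_0|+|w|\le1$. By (16), $P_\Omega1_{\Gamma\setminus Q}(X_i)\to0$ and $v_0(X_i)\to1$.

Choose continuous functions $0\le\chi_i\le1$ with $\chi_i(X_i)=1$, supported in disjoint small balls in $\Omega$. Define

$$y_d=\sum_i\chi_i\,\big(\sigma_i(1-|w|)-v_0\big),\qquad\overline y=-v_0.$$

We have $w(X_i)=0$, and $\sigma_i=1$ for all but finitely many $i$. If the balls are small enough, the terms of the sum therefore tend to zero uniformly. Thus $y_d\in C(\overline\Omega)$ and $y_d|_\Gamma=0$. Moreover,

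$$|y_d+v_0|\le1-|w|,\qquad(y_d+v_0)(X_i)=\sigma_i.$$

In particular, $J(\overline y+\lambda w)=1$ for $|\lambda|\le1$.

Suppose that $J(y)<1$ for some $y\in\mathcal H$, and write $y+v_0=P_\Omega\phi$. Then $\inf_i\sigma_iP_\Omega\phi(X_i)>0$, so the null sequence $\beta_i=P_\Omega(\phi1_{\Gamma\setminus Q})(X_i)$ belongs to $\mathcal O$. On the other hand, $|\phi-\phi_0|<1$ almost everywhere on $\Gamma$. Hence

$$\sum_i\mu_i\beta_i=\int_{\Gamma\setminus Q}g\phi\,ds\le0,$$

a contradiction. Therefore $\overline\delta=1$. □

Together with Theorem 4 we obtain the following consequence for the control problem.

**Corollary 1** *If $n=2$ and $y_d\in C(\overline\Omega)$, the states of all minimizing sequences for $(\mathcal P)$ converge locally uniformly to one and the same function. If $n\ge3$ and (C) holds, there are $y_d\in C(\overline\Omega)$ and a minimizing sequence whose states do not converge locally uniformly.*

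**Remark 2** Theorem 8 concerns relaxed solutions, and it asserts only continuity of $y_d$. We make no claim about smoother desired states, or about domains in dimension $n\ge3$ which violate (C).

## A Proof of Lemma 5

Note that $\mathsf m\le\|\psi\|_\infty$ and $\mathsf m(Y)\le\mathsf m(X)(1+|X-Y|/\rho)^p$. Put $H_s=\{X:t>0,\ \operatorname{dist}(X,H)<s\}$.

Fix $\epsilon=\epsilon(n)\le1/16$ with the following property: for $s\le\rho/4$, every ball of radius $s/2$ in $\mathbb R^d$ contains a point at distance at least $4\epsilon s$ from $H$. Let $G$ be the Green function of the half-space, and let $t_Y$ denote the height of $Y$.

**Replacing a source by boundary data**

Let $b\in\mathbb R^d$ and $|Y-b|\le2$. Let $\Pi$ consist of the path which runs horizontally from $Y$ and then vertically down to $b$, together with its mirror image. We claim that for every $\eta>0$ there is $\chi_Y$, supported in $B(b,\epsilon)$ and bounded by $C_\eta$, such that

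$$|G(X,Y)/t_Y-P\chi_Y(X)|\le\eta\,(1+|X-Y|)^{-p-n}\quad\text{if }\operatorname{dist}(X,\Pi)\ge2\epsilon.\tag{20}$$

Extend $G(\cdot,Y)/t_Y$ oddly and apply the Kelvin transform with center $b$. The set $\{\operatorname{dist}(\cdot,\Pi)\ge\epsilon\}\cup\{\infty\}$ becomes a compact neighborhood of the origin with connected complement. By Theorem 2 we can approximate on it by odd harmonic polynomials. By a small correction we can also match any fixed Taylor polynomial at the origin.

The Kelvin transforms of odd harmonic polynomials are combinations of tangential derivatives of the Poisson kernel with pole $b$. Convolution with a narrow mollifier whose moments of orders $1,\dots,p$ vanish turns such a combination into $P\chi_Y$. This proves (20) for a fixed pair $(Y,b)$, even for $\operatorname{dist}(X,\Pi)\ge\epsilon$.

The same function serves for nearby pairs after a small correction of its moments up to order $p$. The limit $t_Y=0$ is included, since $G/t_Y$ tends to the Poisson kernel. Compactness of the set of differences $Y-b$ gives the uniform bound $C_\eta$ and a measurable choice of $\chi_Y$.

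**Reduction by one scale**

Let $s\le\rho/4$, and let $v=P\phi$ be bounded, with $|v|\le\mathsf m$ in $H_s$. We claim that there is $\chi\in L^\infty$, supported within distance $s$ of $H$, such that

$$|P\chi|\le C\mathsf m\ \text{ everywhere},\qquad|v-P\chi|\le\epsilon^p\,\mathsf m\ \text{ in }H_{\epsilon s}.\tag{21}$$

Rescale to $s=1$. Let $\zeta$ be a smooth cut-off function which equals one in $H_{1/2}$ and vanishes outside $H_{3/4}$. Then

$$\zeta v=P(\zeta\phi)+\int G(\cdot,Y)F(Y)\,dY,\qquad F=-\Delta(\zeta v),\qquad t_Y|F(Y)|\le C\mathsf m(Y).$$

For $Y\in\operatorname{supp}F$, let $b$ be its projection to $\mathbb R^d$ if this projection has distance at least $1/4$ from $H$. Otherwise $t_Y\ge1/4$, and we choose $b$ within $1/2$ of the projection, with $\operatorname{dist}(b,H)\ge4\epsilon$. In both cases $\Pi$ stays at distance at least $4\epsilon$ from $H$. Put

$$\chi=\zeta\phi+\int\chi_Y\,t_YF(Y)\,dY.$$

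The function $(1+|X-Y|)^{-n}$ is integrable over the slab $0<t_Y<1$, uniformly in $X$. Thus (20) gives $|v-P\chi|\le C\eta\,\mathsf m$ in $H_\epsilon$. Together with $G(X,Y)/t_Y\le C|X-Y|^{1-n}$, it also gives $|P\chi|\le C_\eta\mathsf m$ everywhere. A suitable $\eta$ yields (21).

**Conclusion**

Let $L\ge2$ be a constant to be chosen, and assume $Lr\le\rho/4$. In each lattice cube, remove the part of $\psi$ within distance $Lr$ of $H$. On the concentric cube of half the side length, add the polynomial of degree at most $p$ which restores the moments up to order $p$. Call the result $\psi^0$.

The removed set has relative measure at most $CL^2\vartheta$, so $\psi^0$ satisfies (i). Consider the change made in the cube with center $z$. Its Poisson integral is bounded by $C(1+|X-z|/\rho)^{-p-n}$ times the supremum of $|\psi|$ on that cube. Summation gives $|P\psi^0-P\psi|\le C\mathsf m$, with $C$ independent of $L$.

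Since $\psi^0$ vanishes within distance $Lr$ of $H$, odd reflection yields $|P\psi^0|\le C\mathsf m/L$ in $H_r$. Now apply (21) successively with $s=\epsilon^ir$, $i=0,1,\dots$. We obtain functions $\chi_i$ with

$$|P\chi_i|\le CL^{-1}\epsilon^{ip}\,\mathsf m\ \text{ everywhere},\qquad\Big|P\Big(\psi^0-\sum_{j<i}\chi_j\Big)\Big|\le CL^{-1}\epsilon^{ip}\,\mathsf m\ \text{ in }H_{\epsilon^ir}.$$

Fix $L$ so large that $\sum_i\|\chi_i\|_\infty\le\|\psi\|_\infty$, and put $\psi'=\psi^0-\sum_i\chi_i$. The functions $\chi_i$ are supported within distance $r$ of $H$, where $\psi^0=0$. Hence (i) remains valid, and the last two estimates give (ii) and (iii). □
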